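\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\kc}{\mathsf{c}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{sbs}}}
\newcommand{\Cc}{C_{\mathrm{crib}}}
\newcommand{\Cm}{C_{\mathrm{mc}}}
\newcommand{\Cr}{C_{\mathrm{rel}}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{No Algorithm Approximates the Capacity with a Non-Cribbing Causal Helper, or with a Relay,\\ to Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper describes the states of a memoryless channel causally to the encoder. If it cribs the past channel inputs, the capacity has a known single-letter expression. We show that if it sees only the states, then no algorithm approximates the capacity to within any constant factor, even when a constant additive error is also allowed. The same is true of the discrete memoryless relay channel. In both cases the algorithm must handle all channels with rational probabilities and finite alphabets, of any size. For a fixed help alphabet, in contrast, symbol-by-symbol help achieves a fixed fraction of the capacity.
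\end{abstract}

\section{Introduction}

A causal helper for a state-dependent channel observes the states $S^i=(S_1,\ldots,S_i)$ and hands the encoder a symbol $T_i$ from a finite set $\set T$. The encoder then chooses its input $X_i$ from the message and from $T^i$. When $\set T$ is large enough to describe the state, this is the problem solved by Shannon~\cite{Shannon}.

Smaller sets $\set T$ were studied by Lapidoth and Wang~\cite{LW} and by Lapidoth and Steinberg~\cite{LS}. They found single-letter formulas for three capacities:
\begin{enumerate}
\item $\Cs$, where the helper works symbol by symbol, so $T_i$ depends on $S_i$ only~\cite{LW};
\item $\Cm$, where the helper is message-cognizant, so $T_i$ depends on $S^i$ and on the message~\cite{LW};
\item $\Cc$, where the helper cribs in the sense of~\cite{WvdM}, so $T_i$ depends on $S^i$ and on $X^{i-1}$~\cite{LS}.
\end{enumerate}
The capacity $C$ with the plain helper, which knows $S^i$ and nothing else, was left undetermined. It satisfies $\Cs\le C\le\Cc\le\Cm$, and each inequality can be strict.

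When a capacity resists exact calculation, one usually looks for a scheme that comes within a constant gap or a constant factor of it. We prove that for $C$ neither is possible: no algorithm can determine even its order of magnitude. The proof applies equally to the relay channel of~\cite{CEG}. For both problems, therefore, every computable lower bound is an arbitrarily small fraction of the capacity on some channel.

The closest earlier results concern additive errors. As reported in~\cite{Wydaeghe}, Peng showed that no algorithm approximates the capacity of the relay channel to within one bit. Wydaeghe~\cite{Wydaeghe} used $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} to find the order of the smallest computable additive error for Gaussian networks with many relays. For channels with memory, see~\cite{EPG}. Hardness within an additive error leaves open the possibility of estimating every capacity to within a factor of two. We know of no earlier result that excludes every constant factor for a memoryless channel with a helper or a relay.

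Our starting point is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick~\cite{BCLV,BCV}. From a test we build a channel consisting of a long chain of stages. If the test can be passed, the chain carries information without loss. If not, the stages lose almost all of it.

Several tools are borrowed. Keys selected by the input, and passwords hidden in the state, appear in Examples~7 and~9 of~\cite{LW}. Lemma~\ref{lem:cut} combines the collision bound of~\cite{ILL} with a sum over cuts as in~\cite{ADT}. Removing a few entries of a table so that the rest look random is a technique from~\cite{GLMWZ}. The proof of Lemma~\ref{lem:rigid} ends with the dictatorship test of~\cite{BGS}.

\section{Problem Statement and Main Result}

A \emph{helper channel} consists of finite alphabets $\set X,\set Y,\set S,\set T$ with $|\set T|\ge2$, a PMF $P_S$, and a memoryless law $W(y|x,s)$. The states are IID $\sim P_S$ and independent of the message $M$, which is uniform over $2^{nR}$ values. A code of blocklength $n$ specifies mappings
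\[
T_i=T_i(S^i),\qquad X_i=X_i(M,T^i),\qquad \hat M=\hat M(Y^n).
\]
The capacity $C$ is the supremum of the rates $R$ at which $\Pr[\hat M\ne M]$ can be made to vanish. Rates are in bits, and $[n]=\{1,\ldots,n\}$.

A \emph{relay channel} is a memoryless law $W(y,y_{\rm r}|x,x_{\rm r})$ on finite alphabets. The source's inputs $X^n$ are a function of $M$, the relay's input $X_{{\rm r},i}$ is a function of $Y_{\rm r}^{i-1}$, and the decoder sees $Y^n$. We denote its capacity by $\Cr$.

Let $\rho\ge1$. We call $C$ \emph{$\rho$-approximable} if some algorithm, given any helper channel with rational probabilities, halts and returns a rational $\hat C$ with
\begin{equation}\label{eq:approx}
\hat C/\rho-\rho\;\le\; C\;\le\;\rho\,\hat C+\rho .
\end{equation}
All alphabets, including $\set T$, are part of the algorithm's input, and its running time is unrestricted. The definition for $\Cr$ is the same.

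\begin{theorem}\label{thm:main}
For every $\rho\ge1$:
\begin{enumerate}
\item the capacity $C$ with a causal helper is not $\rho$-approximable;
\item the relay capacity $\Cr$ is not $\rho$-approximable, even over the relay channels in which the law of $Y_{\rm r}$ does not depend on the inputs.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bounds}
Let $\underline C\le C\le\overline C$ be nonnegative bounds that an algorithm can evaluate, to any accuracy, on every helper channel with rational probabilities. For every $\rho\ge1$ there is a channel with $C>\rho(\underline C+1)$, and there is one with $\overline C>\rho(C+1)$. The same holds for bounds on $\Cr$.
\end{corollary}

Indeed, evaluating the bound would otherwise give a $2\rho$-approximation. The corollary covers the usual single-letter bounds and their extensions to any fixed number of letters, provided the auxiliary alphabets have computably bounded sizes.

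Part~1 of Theorem~\ref{thm:main} requires unbounded help alphabets:

\begin{theorem}\label{thm:fixed}
For every helper channel, $\Cs\le C\le\Cc\le\Cm\le61\,|\set T|\,\Cs$.
\end{theorem}

It is suggested in~\cite{LS} that cribbing is useful because it tells the helper something about the message. Our construction shows that cribbed bits can be worth far more than equally many bits about the message alone.

\begin{corollary}\label{cor:crib}
For every $\rho\ge1$ there is a helper channel, with a designated $b$-bit component of its input, that has the following property. Its capacity when the helper cribs only this component exceeds $\rho$ times its capacity when the helper does not crib but is told in advance an optimally chosen $nb$-bit function of the message.
\end{corollary}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the last two statements in Section~\ref{sec:rest}.

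\section{Example}

This section explains the mechanism informally. The proofs do not rely on it.

Let the state consist of a random table $Z$ of $2^\ell$ words of $K$ bits each, and of a random function $h\colon\{0,1\}^K\to\{0,1\}^\ell$. Take $K$ much larger than $\ell$. The encoder chooses a $K$-bit payload $X$ and an $\ell$-bit address $b$. Suppose that the helper can feed the channel a table $V$ of its own, and let the output be
\[
Y=\bigl(X\oplus Z[h(X)],\;V[b]\bigr).
\]
The decoder needs the key $Z[h(X)]$, but the helper does not know which entry of $Z$ that is. It therefore offers the whole table at the next channel use, $V_{i+1}=Z_i$. The encoder, having been told $h_i$, selects $b_{i+1}=h_i(X_i)$. The decoder obtains the key, and the rate is $K$.

A key need not be delivered at the very next use. Any bijection between the uses of one block and those of the next will do, and with several tables the code chooses several bijections. By accepting only certain combinations of addresses, the channel can test relations among these bijections. Whether such a test can be passed is undecidable.

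A failed test costs only a small fraction of the keys. To magnify the loss, we mask $V[b]$ with a second key, whose delivery is masked with a third, and so on. Later tables have far fewer entries than earlier ones, so they cannot deliver early keys directly. A code that achieves a fixed fraction of the rate $K$ must then be nearly lossless somewhere along the chain, and there it passes the test.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Tests}

A \emph{test} consists of a finite set $\set W$ of words in the letters $g_1^{\pm1},\ldots,g_d^{\pm1}$ and a family $\set G$ of subsets of $\set W$. An \emph{action} is a finite nonempty set $\Omega$ with permutations $g_1,\ldots,g_d$. A point $\omega\in\Omega$ is \emph{good} if $\{w\in\set W:w\omega=\omega\}\in\set G$, and \emph{bad} otherwise. The test is \emph{satisfiable} if some action has no bad points. It is \emph{deficient} if, for some $\lambda>0$, every action has at least $\lambda|\Omega|$ bad points.

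\begin{theorem}[{\cite[Main Theorem~II]{BCLV} with \cite[Theorem~1.1]{BCV}}]\label{thm:AL}
There is an algorithm that converts a Turing machine into a test that is satisfiable if the machine halts and deficient if it does not.
\end{theorem}

In~\cite{BCLV} a test is a distribution on finitely many pairs $(\set W,\set G)$. Our form follows by calling a point good when it is good for every pair of positive probability.

Fix a test, and let $Q=(1+\sum_{w\in\set W}|w|)^2$. A \emph{pattern} is a set of labeled edges $(q,e,q')\in[Q]\times[d]\times[Q]$ with three properties:
\begin{itemize}
\item the edges with label $e$ form a partial injection of $[Q]$, which plays the role of $g_e$;
\item every word of $\set W$ can be applied, letter by letter, starting from the vertex $1$;
\item the words that lead back to $1$ form a member of $\set G$.
\end{itemize}
An injection $\varphi\colon[Q]\to\Omega$ \emph{embeds} the pattern in an action if $g_e\varphi(q)=\varphi(q')$ for all its edges. In that case $\varphi(1)$ is good.

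\begin{lemma}\label{lem:tile}
If the test is satisfiable, then for some $N$ there are an action on $[N]\times[Q]$ and permutations $\varphi_0,\ldots,\varphi_Q$ of this set such that, for all $i\in[N]$ and $r\in[Q]$, the map $\varphi_r(i,\cdot)$ embeds a pattern and $\varphi_0(i,r)=\varphi_r(i,1)$.
\end{lemma}

\begin{proof}
Take an action on $N$ points, all good. The neighborhood of $\omega$ consists of $\omega$ and the points visited when the words of $\set W$ are applied to it. It is the image of $\omega$ under a fixed set of at most $\sqrt Q$ words. It therefore meets the neighborhoods of at most $Q-1$ other points. Color the points with $Q$ colors so that points of equal color have disjoint neighborhoods.

Now take $Q$ copies of the action, shifting the colors cyclically from copy to copy. Each color occurs $N$ times. For color $r$, enlarge its $N$ neighborhoods to a partition of all $NQ$ points into sets of size $Q$. Let $\varphi_r(i,\cdot)$ enumerate the $i$-th set, beginning with the point whose neighborhood was enlarged. The edges induced on this set form a pattern. The map $\varphi_0(i,r)=\varphi_r(i,1)$ is a bijection because each point has exactly one color.
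\end{proof}

\subsection{The Channels}

The channels depend on the test and on positive integers $k,B,K,L$. Put $\Lambda=(Q+1)(d+3)$ and assume $k^2\ge4\Lambda$. We describe one channel use.

\subsubsection{Layers and links}
There are \emph{layers} $j=0,\ldots,2k$ and \emph{links} $p=1,\ldots,P$. Each link leads from some layer $j$ to layer $j+1$, and links leaving earlier layers have smaller numbers. Link $p$ has $Q$ \emph{ports}, an address length $\ell_p$, and a cell size
\[
K_p=k^{2p}K .
\]
Each port has two tables, each of $2^{\ell_p}$ \emph{cells} of $K_p$ bits. Its \emph{key table} is part of the state and is read at a \emph{demand address}. Its \emph{supply table} is part of the input and is read at a \emph{supply address}. We write $Z$ for the collection of all key tables, and $V\in\set V$ for that of all supply tables.

The input also contains a \emph{payload} $\beta_0\in\{0,1\}^K$ and, for each $j\ge1$, the list $\beta_j$ of the supply addresses of the links entering layer $j$. For each $j<2k$, the state contains a uniformly random function $h_j$ from the values of $\beta_j$ to $\{0,1\}^{\theta_j}$, where
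\[
B_j=k^{2(2k-j)}B,\qquad
\theta_j=\begin{cases}4\Lambda QB_j,& j\text{ even},\\ QB_j,& j\text{ odd}.\end{cases}
\]
We put $\alpha_j=h_j(\beta_j)$. The key tables are uniformly distributed, and all components of the state are independent.

\subsubsection{Demand addresses}
For even $j<2k$, the layers $j,j+1,j+2$ form a \emph{stage}. A stage has $\Lambda$ \emph{test links}, followed by one \emph{counting link}. In the order in which they are listed below, the test links have address lengths $2\Lambda B_j,\,2(\Lambda-1)B_j,\ldots,2B_j$.

Split $\alpha_j$ into strings $u_q,v_q$, $q\in[Q]$, of $2\Lambda B_j$ bits each. Write $\bar u_q$ and $\bar v_{e,q}$ for the supply addresses at port $q$ of the links named $(\mathsf u)$ and $(\mathsf v,e)$. In the following table, $\ell$ is the address length of the link in question.
\begin{center}
\begin{tabular}{lll}
Link & Layers & Demand address at port $q$\\ \hline
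$(\mathsf u)$ & $j\to j+1$ & first $\ell$ bits of $u_q$\\
$(\mathsf v,e)$, \ $0\le e\le d$ & $j\to j+1$ & last $\ell$ bits of $v_q$\\
$(r,\mathsf u)$, \ $0\le r\le Q$ & $j+1\to j+2$ & first $\ell$ bits of $\bar u_q$\\
$(r,\mathsf v)$, \ $r\in[Q]$ & $j+1\to j+2$ & last $\ell$ bits of $\bar v_{0,q}$\\
$(r,e)$, \ $r\in[Q]$, $0\le e\le d$ & $j+1\to j+2$ & first $\ell/2$ bits of $\bar u_q$, then last $\ell/2$ bits of $\bar v_{e,q}$
\end{tabular}
\end{center}
The counting link leads from $j+1$ to $j+2$. Its address length is $B_{j+1}$, and its demand addresses are the $Q$ consecutive pieces of $\alpha_{j+1}$.

\subsubsection{Legal supply addresses}
The \emph{head} of a test link's supply address consists of its first $B_j$ bits, and the \emph{tail} of its last $B_j$ bits. The supply addresses are \emph{legal} if the following hold in every stage and for every $r\in[Q]$:
\begin{itemize}
\item[(L1)] The head of $(0,\mathsf u)$ at port $r$ equals the head of $(r,\mathsf u)$ at port $1$.
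\item[(L2)] For all $e$ and $q$, the head of $(r,e)$ at port $q$ equals the head of $(r,\mathsf u)$ at port $q$.
\item[(L3)] For some pattern, the tail of $(r,e)$ at port $q$ equals the tail of $(r,\mathsf v)$ at port $q'$ whenever $(q,e,q')$ is an edge of the pattern, and also whenever $e=0$ and $q=q'$.
\end{itemize}

\subsubsection{The output}
Let the \emph{key} $\kappa_j$ be the concatenation of the cells read from the key tables of the links leaving layer $j$. The key $\kappa_{2k}$ is empty. Let $D_0=\beta_0$. For $j\ge1$, let $D_j$ be the concatenation of the cells read from the supply tables of the links entering layer $j$. Denote the length of $D_j$ by $m_j$.

The channel draws independent uniform binary matrices $\Gamma_j$. They are channel noise and not part of the state. If the input is accepted, the output consists of these matrices and of
\begin{equation}\label{eq:out}
D_0\oplus\Gamma_0\kappa_0,\quad\ldots,\quad D_{2k-1}\oplus\Gamma_{2k-1}\kappa_{2k-1},\quad D_{2k}.
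\end{equation}
Otherwise the output is an erasure symbol.

In the \emph{helper channel}, the state is $(Z,h,\Pi)$, where $h=(h_j)$ and $\Pi\colon\set V\to\{0,1\}^L$ is a uniformly random function. The input is $(\beta_0,\ldots,\beta_{2k},V,\tau)$, where $\tau\in\{0,1\}^L$ is a \emph{password}. It is accepted if the supply addresses are legal and $\tau=\Pi(V)$. The help alphabet is $\set T=\{0,1\}^L$. We require $L$ to be at least the number of bits in $(Z,h)$.

In the \emph{relay channel}, the relay observes $(Z,h)$. The source inputs $\beta_0$ and a list $\xi$ of $(PQ)^{2k+1}$ words of $K$ bits. The relay inputs $V$ and a function $\Phi$ from such lists to supply addresses. The channel sets $(\beta_1,\ldots,\beta_{2k})=\Phi(\xi)$ and accepts if these are legal.

Both channels have finite alphabets and rational probabilities, and both can be computed from the test and the parameters.

\begin{proposition}\label{prop:gap}
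The capacities of these channels satisfy the following.
\begin{enumerate}
\item[(a)] For every test and all parameters, $\Cr\le2C$.
\item[(b)] If the test is satisfiable, then $\Cr\ge K$ for all parameters.
\item[(c)] If the test is deficient and $\epsilon>0$, then there are $k$ and $B$ such that, for every sufficiently large $K$ and a suitable $L$, we have $C\le\epsilon K$.
\end{enumerate}
\end{proposition}

This implies Theorem~\ref{thm:main}. Suppose that $C$ is $\rho$-approximable, where we may take $\rho$ to be an integer. Given a Turing machine, form the test of Theorem~\ref{thm:AL}. Search through all parameters for a channel whose estimate satisfies $\rho\hat C+\rho<K/2$.

If the machine halts, there is no such channel, because $C\ge K/2$. If it does not halt, there is one: \eqref{eq:approx} gives $\rho\hat C+\rho\le\rho^2C+\rho^3+\rho$, and (c) applies. Running the search alongside the machine thus decides the halting problem, which is impossible. By (a), the same argument applies to $\Cr$.

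\subsection{Direct Part}

We prove (b) and then (a).

\subsubsection{Code construction}
Take the action and the permutations of Lemma~\ref{lem:tile}, and let $g_0$ be the identity. Divide time into blocks of $N$ uses, so that the ports of a link within a block are indexed by $[N]\times[Q]$. Assign to each link a permutation $\pi$ of this set: the identity to $(\mathsf u)$ and to the counting links, $g_e$ to $(\mathsf v,e)$, and $\varphi_r$ to every link $(r,\cdot)$.

\subsubsection{Operation of the code}
Every payload carries $K$ new message bits. In the first block, all supply addresses and supply tables are zero. In each later block, the supply table and the supply address at port $\omega$ of a link are the key table and the demand address at port $\pi(\omega)$ of that link in the preceding block.

The relay knows these tables. It remains to produce the addresses. By induction on $j$, the list $\beta_j$ at a given time depends only on the functions $h$ of earlier blocks and on at most $(PQ)^j$ earlier payloads, whose positions are known in advance. The source lists these payloads in $\xi$, and the relay inputs the corresponding function $\Phi$.

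The addresses are legal. In the first two blocks, all the heads and tails in (L1)--(L3) are zero. In a later block, let $u_\omega,v_\omega$ be the strings formed two blocks earlier in the first layer of the stage. At port $\omega$, the links $(r,\mathsf u)$ and $(r,e)$ have the first $B_j$ bits of $u_{\varphi_r(\omega)}$ as their head. The tails of $(r,\mathsf v)$ and $(r,e)$ are the last $B_j$ bits of $v_{\varphi_r(\omega)}$ and of $v_{g_e\varphi_r(\omega)}$, respectively. So (L1)--(L3) follow from Lemma~\ref{lem:tile}.

\subsubsection{Decoding}
The words $D_{j+1}$ of a block contain all the keys $\kappa_j$ of the preceding block. By~\eqref{eq:out}, they thus reveal the words $D_j$ of that block. Starting from the unmasked words $D_{2k}$, the decoder recovers every payload without error after a delay of $2k$ blocks. This proves (b).

\subsubsection{Replacing the relay by a helper}
Any code for the relay channel can be run at the even times of the helper channel. At each odd time, the helper sends the pair $(Z,h)$ of the preceding even time. Helper and encoder can then both compute the relay's next input $(V,\Phi)$. At the next even time the helper sends $\Pi(V)$, and the encoder inputs $(\beta_0,\Phi(\xi),V,\Pi(V))$. The decoder ignores the odd times. This proves (a).

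\subsection{Converse Part}

We prove (c). Fix a deficient test and an arbitrary code of large blocklength $n$ for the helper channel. The parameters will be chosen in the order $k,B,K,L$, each sufficiently large given the preceding ones.

Throughout, $\gamma$ is a constant that depends only on the test and may change from line to line. The constant in $O_k(n)$ may also depend on $k$, and the constant in $O(n)$ on $k$ and $B$. Neither depends on $K$, $L$, or the code. These estimates hold for all $n$ above a threshold that depends only on the channel.

We write $\kc(x|y)$ for Kolmogorov complexity, with the channel and the code always implicitly given. We use the following standard facts~\cite{LV}. Fewer than $2^l$ strings $x$ have $\kc(x|y)<l$. If $x$ can be computed from $y$ and $l$ further bits, then $\kc(x|y)$ is at most $l$ plus a constant. Finally, there is the chain rule
\[
\kc(x,y|z)=\kc(x|z)+\kc(y|x,z),
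\]
whose error is logarithmic in the lengths of $x$ and $y$, uniformly in $z$. Our strings $x$ and $y$ will have length linear in $n$, so this error is $o(n)$.

\subsubsection{The supply tables do not depend on the message}
Let $\eta=2^{-L/3}$. Given $(S^{i-1},T_i)$, call a pair $(v,\tau)$ \emph{likely} if
\[
\Pr[\Pi_i(v)=\tau\mid S^{i-1},T_i]\ge\eta .
\]
Call it \emph{correct} if $\Pi_i(v)=\tau$. There are at most $|\set V|/\eta$ likely pairs. Fix $S^{i-1}$ and take a union bound over the $2^L$ values of $T_i$. It shows that two likely pairs with different $v$ are both correct with probability at most
\[
2^L(|\set V|/\eta)^2\,2^{-2L}=|\set V|^2\eta .
\]
Since $M$ is independent of the states, the encoder inputs a correct but unlikely pair with probability at most $\eta$.

Let $V_i^*$ be the first $v$ for which $(v,\Pi_i(v))$ is likely, or zero if there is none. It is a function of $S^i$. Call time $i$ \emph{live} if the input is accepted and $V_i=V_i^*$. Let $\tilde Y_i$ equal $Y_i$ at live times and the erasure symbol at all others. We have shown that $\Pr[\tilde Y_i\ne Y_i]\le(1+|\set V|^2)\eta$. Neither $\set V$ nor $\set Y$ depends on $L$. For large $L$, Fano's inequality thus gives $H(Y_i|\tilde Y_i)\le2$, and
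\begin{equation}\label{eq:live}
I(M;Y^n)\le I(M;\tilde Y^n)+2n .
\end{equation}
From now on, the supply tables are understood to be $V_1^*,\ldots,V_n^*$.

\subsubsection{Fresh and stale sites}
A \emph{site} is a pair $(j,i)$ of a layer and a time. It is live if $i$ is. Fix $M$ and $S^n$, and let primed variables be those produced under the same states by an independent uniform message $M'$. Write $\alpha_j^{i-1}=(\alpha_{j,1},\ldots,\alpha_{j,i-1})$. For $j<2k$, call the site $(j,i)$ \emph{stale} if
\[
\Pr_{M'}\bigl[\beta'_{j,i}=\beta_{j,i}\bigm|(\alpha'_j)^{i-1}=\alpha_j^{i-1}\bigr]>2^{-\theta_j},
\]
and \emph{fresh} otherwise. All sites of layer $2k$ count as fresh. At a stale site, $\beta_{j,i}$ belongs to a list of at most $2^{\theta_j}$ values that can be computed from $S^n$ and $\alpha_j^{i-1}$. We call its position in this list its \emph{index}.

\begin{lemma}\label{lem:fresh}
Let $\zeta$ be any string that is a function of $S^n$. With probability tending to one, uniformly over codes,
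\[
\kc\bigl((\alpha_{j,i})_{i\in F}\bigm|\zeta\bigr)\ge\theta_j|F|-4n
\]
for every $j<2k$ and every set $F$ of times at which layer $j$ is live and fresh.
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. Let $\psi_i$ be the conditional probability of the realized $\alpha_i$ given $\alpha^{i-1}$ and $S^n$. Let $\chi_i$ be the indicator that the site is live and fresh. Both are functions of $(M,S^i)$.

Condition on $(M,S^{i-1})$. Each possible value $t$ of $T_i$ determines the encoder's choices $\beta(t),v(t),\tau(t)$. It also determines the law $\mu_t$ of $\beta'_i$ given $(\alpha')^{i-1}=\alpha^{i-1}$. Hence
\[
\chi_i\psi_i\le\sum_{t:\ \mu_t(\beta(t))\le2^{-\theta}}
\mathbf 1\{\Pi_i(v(t))=\tau(t)\}\;\mu_t\{\beta':h_i(\beta')=h_i(\beta(t))\}.
\]
The two factors in each term are independent. Their means are $2^{-L}$ and at most $2\cdot2^{-\theta}$. Since there are at most $2^L$ terms, $\Ex[2^\theta\chi_i\psi_i\mid M,S^{i-1}]\le2$.

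The product $\prod_i(1+2^\theta\chi_i\psi_i)$ therefore has mean at most $3^n$. Except with probability $(3/4)^n$ it is at most $4^n$, and then every set $F$ as in the lemma satisfies
\begin{equation}\label{eq:psi}
\prod_{i\in F}\psi_i\le4^n\,2^{-\theta|F|}.
\end{equation}

Now fix $S^n$, a set $F\subseteq[n]$, and a string $z$. A sequence $\alpha^n$ has probability $\prod_i\psi_i$. Over the sequences with $\alpha_F=z$, the products $\prod_{i\notin F}\psi_i$ sum to at most one. So the probability that $\alpha_F=z$ and \eqref{eq:psi} holds is at most $4^n2^{-\theta|F|}$. Summing over all $F$ and all $z$ with $\kc(z|\zeta)<\theta|F|-4n$ gives at most $2^{-n}$.
\end{proof}

\subsubsection{Open sites}
Let the record $A$ specify the live times, the stale sites, all $\alpha_{j,i}$, all supply addresses, and the indices of the stale payloads. It takes $O(n)$ bits.

A \emph{cut} is a set $U$ of live sites that contains all live sites of layer $2k$. Let $w(U)$ list $\kappa_{j,i}$ and $D_{j,i}$ for $(j,i)\in U$, omitting the payloads at fresh sites. Then $w(U)$ can be computed from $(S^n,A,U)$ without the message. Define
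\[
\operatorname{cost}(U)=\kc(w(U))+\sum_{\text{live }(j,i)\notin U}m_j .
\]
Let $U^*$ be a cut of least cost; here and below, ties are broken by a fixed rule. It is a function of $(M,S^n)$. We call its sites \emph{open}, and we put
\[
F_j=\{i:(j,i)\text{ is open and fresh}\},\qquad\Omega_j=F_j\times[Q].
\]

\begin{lemma}\label{lem:cut}
$I(M;\tilde Y^n)\le K\,\Ex|F_0|+O(n)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ denote all the matrices at all times. It is independent of $(M,S^n)$, so
\[
I(M;\tilde Y^n)\le H(A,\tilde Y^n|\Gamma)-H(A,\tilde Y^n|M,\Gamma).
\]
Given $\Gamma$, we can describe $(A,\tilde Y^n)$ by $A$, $U^*$, a shortest program for $w(U^*)$, the outputs of the live sites outside $U^*$, and the payloads at the times in $F_0$. The first entropy is thus at most $\Ex\operatorname{cost}(U^*)+K\,\Ex|F_0|+O(n)$.

For the second entropy, fix $(M,S^n)$. Consider the probability, over $\Gamma$ and an independent state sequence $\hat S^n$, that $(M,\hat S^n,\Gamma)$ and $(M,S^n,\Gamma)$ yield the same pair $(A,\tilde Y^n)$. Suppose $\hat S^n$ yields the same record, and let $U$ be the cut of the live sites at which the two keys agree. The outputs can agree on $U$ only if $\hat S^n$ yields the same $w(U)$. At each other live site they agree with probability $2^{-m_j}$, independently.

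Given $(A,U)$, we can sort the possible values of $w(U)$ by their probability under $\hat S^n$. A value of probability $x$ has rank at most $1/x$. So $\hat S^n$ yields the same $w(U)$ with probability at most $2^{-\kc(w(U))+O(n)}$. The probability under consideration is therefore at most
\[
\sum_U2^{-\operatorname{cost}(U)+O(n)}\le2^{-\operatorname{cost}(U^*)+O(n)}.
\]
By Jensen's inequality over $\Gamma$, we get $H(A,\tilde Y^n|M,\Gamma)\ge\Ex\operatorname{cost}(U^*)-O(n)$.
\end{proof}

It remains to show that $|F_0|$ is small with high probability.

\subsubsection{What a link must deliver}
Fix a link $p$ from layer $j$ to layer $j+1$, and consider its tables at all $n$ times. Write $Z_E$ for the contents of a set $E$ of key cells, and $V_G$ for those of a set $G$ of supply cells. Any such set can be named with $O(n)$ bits. Let $\set L$ consist of all key tables and supply tables of the links after $p$. Put $\ell_{P+1}=0$. We take $K$ so large that the $O(n)$ terms in this step are at most $nK/k^2$.

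The key tables are uniform. Except with probability $P2^{-n}$, those of each link have complexity at least their total length minus $n$. Then, for every link and every $E$,
\begin{equation}\label{eq:random}
\kc(Z_E)\ge K_p|E|-O(n).
\end{equation}
We assume this from now on.

Let $E^*$ be the set of key cells of link $p$ read at the open sites of layer $j$. Let $G^*$ be the set of its supply cells read at the open sites of layer $j+1$. Let $U'$ be the cut formed by the open sites of the layers after $j$. Since $\operatorname{cost}(U^*)\le\operatorname{cost}(U')$, the chain rule gives
\[
\kc\bigl(w(U^*)\bigm|w(U')\bigr)\le n(m_0+\cdots+m_j)+O(n).
\]
The string $w(U')$ consists of $V_{G^*}$, parts of $\set L$, and supply cells of the links before $p$ that enter layer $j+1$. The latter cells and the term $n(m_0+\cdots+m_j)$ together account for at most $n(K+Q\sum_{p'<p}K_{p'})\le2QnK_p/k^2$ bits. Therefore
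\begin{equation}\label{eq:deliver}
\kc(Z_{E^*}\mid V_{G^*},\set L)\le2QnK_p/k^2+O(n).
\end{equation}

Next we isolate the key cells about which $\set L$ says much. Let $E_0$ maximize
\[
(1-k^{-2})K_p|E|-\kc(Z_E|\set L).
\]
Comparison with the empty set and \eqref{eq:random} show that $k^{-2}K_p|E_0|$ is at most the length of $\set L$ plus $O(n)$. Address lengths decrease from link to link, so
\begin{equation}\label{eq:E0}
|E_0|\le2^{\ell_{p+1}}\,O_k(n).
\end{equation}
For $E$ disjoint from $E_0$, comparison with $E\cup E_0$ gives
\begin{equation}\label{eq:dense}
\kc(Z_E\mid Z_{E_0},\set L)\ge(1-k^{-2})K_p|E|-O(n).
\end{equation}

We repeat this for each set $G$ of at most $Qn$ supply cells. Among the sets disjoint from $E_0$, let $E_1(G)$ maximize
\[
(1-2k^{-2})K_p|E|-\kc(Z_E\mid V_G,Z_{E_0},\set L).
\]
Since $V_G$ has at most $QnK_p$ bits, \eqref{eq:dense} gives $|E_1(G)|\le2Qk^2n$. As before, every $E$ disjoint from $E_0\cup E_1(G)$ satisfies
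\[
\kc(Z_E\mid V_G,\set L)\ge(1-2k^{-2})K_p|E|-O(n).
\]
If $G\subseteq G^*$ and $E\subseteq E^*$, then \eqref{eq:deliver} bounds the left side by $K_p|G^*\setminus G|+2QnK_p/k^2+O(n)$. Since $|E^*|\le Qn$, we conclude that
\begin{equation}\label{eq:cover}
\bigl|E^*\setminus(E_0\cup E_1(G))\bigr|\le|G^*\setminus G|+5Qn/k^2\qquad\text{for all }G\subseteq G^*.
\end{equation}

\subsubsection{From cells to addresses}
The sets $E_0$ and $E_1(G)$ depend on $S^n$ but not on $M$. Let $\zeta$ list $S^n$ and all these sets, for all links and all $G$. Write $\kc_*$ for complexity given $\zeta$. From now on we also assume the conclusion of Lemma~\ref{lem:fresh} for this $\zeta$. The rest of the argument is deterministic.

In the stage beginning at layer $j$, define the \emph{scale} $B^{(p)}$ to be $B_j$ for a test link and $B_{j+1}$ for the counting link. The choice of lengths ensures that
\[
B^{(p)}\le\ell_p\le\gamma B^{(p)},\qquad\ell_p-\ell_{p+1}\ge B^{(p)}/2 .
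\]
It also ensures that $\theta_{j'}\le\gamma B^{(p)}/k^2$ if link $p$ enters a layer $j'<2k$. We take $B$ so large that all $O_k(n)$ terms below are at most $nB$, and hence at most $nB^{(p)}/k^2$.

For a link from layer $j$ to layer $j+1$, let $a$ be the list of its demand addresses at the ports in $\Omega_j$. Let $b$ be the list of its supply addresses at the ports in $\Omega_{j+1}$. Subscripts denote restriction to a set of ports. Naming such a set costs only $O_k(n)$ bits.

\begin{lemma}\label{lem:link}
Suppose that $\kc_*(a)\ge\ell_p|\Omega_j|-\delta nB^{(p)}$ with $\delta\ge k^{-2}$. Then for every $J\subseteq\Omega_{j+1}$ there is a set $\sigma(J)\subseteq\Omega_j$ with
\[
|\Omega_j\setminus\sigma(J)|\le|\Omega_{j+1}\setminus J|+\gamma\delta n,\qquad
\kc_*(a_{\sigma(J)}\mid b_J)\le\gamma nB^{(p)}/k^2 .
\]
\end{lemma}

\begin{proof}
Let $x$ be the number of ports in $\Omega_j$ that read a cell of $E_0$. By~\eqref{eq:E0}, these cells can be named with $\log\binom{|E_0|}{x}\le\ell_{p+1}x+O_k(n)$ bits. Writing out the other addresses gives
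\[
\kc_*(a)\le\ell_p|\Omega_j|-(\ell_p-\ell_{p+1})x+O_k(n).
\]
Hence $x\le4\delta n$.

Let $G$ consist of the supply cells read at the ports in $J$ and at the open stale sites of layer $j+1$. Then $|G^*\setminus G|=|\Omega_{j+1}\setminus J|$. Let $\sigma(J)$ be the set of ports in $\Omega_j$ that read a cell of $E_1(G)$. The first claim now follows from~\eqref{eq:cover}.

Given $\zeta$ and $b_J$, the set $G$ is specified by the values $\alpha_{j+1,i}$, the indices of the stale sites of that layer, and the relevant sets of ports. This takes $2\theta_{j+1}n+O_k(n)$ bits, where the first term is absent for the last layer. The set $E_1(G)$ can then be looked up in $\zeta$. A subset of it, which costs $O_k(n)$ bits, specifies $a_{\sigma(J)}$.
\end{proof}

Apply the lemma to the links $(\mathsf u)$ and to the counting links. Their demand addresses are disjoint pieces of $(\alpha_{j,i})_{i\in F_j}$. Lemma~\ref{lem:fresh} thus gives $\kc_*(a_I)\ge\ell_p|I|-O_k(n)$ for every $I\subseteq\Omega_j$, and we may take $\delta=k^{-2}$. For $J=\emptyset$, the second claim of Lemma~\ref{lem:link} forces $|\sigma(\emptyset)|\le\gamma n/k^2$. The first claim then gives
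\[
|\Omega_j|\le|\Omega_{j+1}|+\gamma n/k^2\qquad\text{for all }j<2k .
\]

The decreases of the sequence $|\Omega_0|,\ldots,|\Omega_{2k}|$ therefore total at most $\gamma n/k$. The sequence lies in $[0,Qn]$, so its increases total at most $\gamma n$. Hence in one of the $k$ stages the three sizes $|\Omega_j|,|\Omega_{j+1}|,|\Omega_{j+2}|$ differ by at most $\gamma n/k$. We fix this stage. It also satisfies
\begin{equation}\label{eq:mono}
|\Omega_0|\le|\Omega_{j+1}|+\gamma n/k .
\end{equation}

\subsubsection{The links of this stage act as bijections}
Call a number of ports or times \emph{negligible} if it is at most $\gamma n/k$, and a number of bits negligible if it is at most $\gamma nB_j/k$. The symbols $\approx$ and $\gtrsim$ allow negligible errors. For sets, $\approx$ refers to the size of the symmetric difference. We shall add up only a number of such errors that is bounded in terms of the test.

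A string $x$ is \emph{full} if $\kc_*(x)$ is within a negligible amount of its length. A part of a full string, selected by a set of ports and by fixed bit positions, is again full. We say that $x$ \emph{determines} $y$ if $\kc_*(y|x)\approx0$.

Delete negligibly many times from $F_j,F_{j+1},F_{j+2}$ so that they have equal size, and shrink the three sets of ports accordingly. This affects \eqref{eq:mono}, and the hypothesis and conclusions of Lemma~\ref{lem:link}, only negligibly.

\begin{lemma}\label{lem:rigid}
Consider a test link of this stage whose list $a$ is full. Then $b$ is full. Moreover, there is a bijection $\pi$ from its supply ports to its demand ports such that $b_J$ and $a_{\pi(J)}$ determine each other for every $J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:link}, $|\sigma(J)|\gtrsim|J|$ and $b_J$ determines $a_{\sigma(J)}$. So
\[
\ell_p|J|\gtrsim\kc_*(b_J)\gtrsim\kc_*(a_{\sigma(J)})\approx\ell_p|\sigma(J)|\gtrsim\ell_p|J| ,
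\]
and all these quantities are approximately equal. Thus $b_J$ is full and, by the chain rule, is determined by $a_{\sigma(J)}$. Comparing $\kc_*(b_J,b_{J'})$ with $\kc_*(a_{\sigma(J)},a_{\sigma(J')})$ gives $|\sigma(J)\cup\sigma(J')|\approx|J\cup J'|$. Consequently
\begin{equation}\label{eq:inter}
|\sigma(J)\cap\sigma(J')|\approx|J\cap J'|\qquad\text{for all }J,J'.
\end{equation}

Two sets $J,J'$ divide the supply ports into four parts. By~\eqref{eq:inter}, the images of these parts partition the demand ports up to a negligible error. The image of a union of parts nearly contains the images of those parts and nearly avoids the others. Hence
\begin{equation}\label{eq:hom}
\sigma(J\sd J')\approx\sigma(J)\sd\sigma(J'),\qquad\sigma(J\cap J')\approx\sigma(J)\cap\sigma(J').
\end{equation}

Identify sets with binary vectors. The linearity test~\cite{BLR,BCHKS} states that every $f\colon\mathbb F_2^m\to\mathbb F_2$ differs from some linear function on a fraction of its inputs that is at most $\Pr[f(x)+f(y)\ne f(x+y)]$, for independent uniform $x,y$. Apply this to each coordinate of $\sigma$ and use~\eqref{eq:hom}. We obtain a linear map $\bar\sigma$ for which $|\sigma(J')\sd\bar\sigma(J')|$ is negligible on average over uniform $J'$. For any fixed $J$, average the relation $\sigma(J)\approx\sigma(J')\sd\sigma(J\sd J')$ over $J'$. This gives $\sigma(J)\approx\bar\sigma(J)$ for every $J$.

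Each coordinate $f$ of $\bar\sigma$ is a sum of variables. If it has two or more, then $f(J\cap J')+f(J)f(J')$ is a nonzero bilinear form, and so equals one with probability at least $1/4$. By~\eqref{eq:hom}, negligibly many coordinates are of this kind. Taking $J$ to be the set of all supply ports shows that negligibly many coordinates vanish identically.

Thus all but negligibly many demand ports $\omega$ have a supply port $y(\omega)$ such that $\omega\in\bar\sigma(J)$ exactly when $y(\omega)\in J$. The complement $J$ of the image of $y$ has $\sigma(J)\approx\emptyset$, so it is negligible. Changing $y$ at negligibly many ports therefore makes it a bijection. Its inverse $\pi$ satisfies $\pi(J)\approx\sigma(J)$ for every $J$.
\end{proof}

\subsubsection{Extracting an action}
By Lemma~\ref{lem:fresh}, the strings $u_\omega,v_\omega$, $\omega\in\Omega_j$, together form a full string. Lemma~\ref{lem:rigid} thus applies to $(\mathsf u)$ and to each $(\mathsf v,e)$. Denote the resulting bijections $\Omega_{j+1}\to\Omega_j$ by $\mu$ and $\nu_e$.

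For each $e$, the pair of lists $(\bar u,\bar v_e)$ on $\Omega_{j+1}$ determines a full string of the same length, so it is full. The demand list of each remaining test link is a part of such a pair. Lemma~\ref{lem:rigid} therefore yields bijections $\pi_{r,\mathsf u},\pi_{r,\mathsf v},\pi_{r,e}\colon\Omega_{j+2}\to\Omega_{j+1}$.

Give a supply port $\omega\in\Omega_{j+2}$ of these links the following \emph{origins} in $\Omega_j$:
\begin{center}
\begin{tabular}{lll}
Link & $u$-origin & $v$-origin\\ \hline
$(r,\mathsf u)$ & $\mu\,\pi_{r,\mathsf u}(\omega)$ & none\\
$(r,\mathsf v)$ & none & $\nu_0\,\pi_{r,\mathsf v}(\omega)$\\
$(r,e)$ & $\mu\,\pi_{r,e}(\omega)$ & $\nu_e\,\pi_{r,e}(\omega)$
\end{tabular}
\end{center}
On any set of ports of such a link, the supply addresses are determined by the strings $u$ at their $u$-origins and the strings $v$ at their $v$-origins.

Fix one equality that can occur in (L1)--(L3), that is, two links and two port numbers. We claim that, at all but negligibly many of the times in $F_{j+2}$ at which it holds, the two ports have the same origin. Here origin means $u$-origin for an equality of heads and $v$-origin for an equality of tails.

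To see this, let $F$ be the set of times at which the equality holds but the origins differ. Color $\Omega_j$ red and blue at random. For some coloring there is a set $F'\subseteq F$, with $|F'|\ge|F|/4$, on which the first origin is always red and the second always blue. The common heads or tails on $F'$ form a full string $z$ of length $B_j|F'|$. At least one of the two links has no origins of the other kind. So $z$ is determined by each of two disjoint collections $x,y$ of the strings $u_\omega,v_\omega$. By fullness and the chain rule,
\[
\kc_*(x)+\kc_*(y)\approx\kc_*(x,y)\lesssim\kc_*(z)+\kc_*(x|z)+\kc_*(y|z)\approx\kc_*(x)+\kc_*(y)-\kc_*(z).
\]
Hence $\kc_*(z)\approx0$, so $F'$ and $F$ are negligible, as claimed.

The number of possible equalities depends only on the test. At all but negligibly many times $i\in F_{j+2}$, therefore, every equality that holds implies the equality of the corresponding origins. Fix such a time. It is live, so its supply addresses are legal.

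Write $\varphi_r=\pi_{r,\mathsf u}$. By (L2), $\pi_{r,e}(i,q)=\varphi_r(i,q)$ for all $e$ and $q$. By (L3) with $e=0$, also $\pi_{r,\mathsf v}(i,q)=\varphi_r(i,q)$. The rest of (L3) now says that
\[
\nu_e\,\varphi_r(i,q)=\nu_0\,\varphi_r(i,q')
\]
for every edge $(q,e,q')$ of some pattern. Define an action on $\Omega_{j+1}$ by $g_e=\nu_0^{-1}\nu_e$. The injection $\varphi_r(i,\cdot)$ embeds the pattern in this action, so $\varphi_r(i,1)$ is good. By (L1), this point is $\varphi_0(i,r)$.

Since $\varphi_0$ is a bijection, the action has at most $\gamma n/k$ bad points. The test is deficient, so $\lambda|\Omega_{j+1}|\le\gamma n/k$; this is also true if $\Omega_{j+1}$ is empty. With~\eqref{eq:mono}, we obtain
\[
|F_0|\le\frac{\gamma n}{\lambda k}.
\]

This bound holds whenever \eqref{eq:random} and the conclusion of Lemma~\ref{lem:fresh} do, hence with probability tending to one. Fano's inequality, \eqref{eq:live}, and Lemma~\ref{lem:cut} now give
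\[
C\le\frac{\gamma K}{\lambda k}+\gamma',
\]
where $\gamma'$ depends only on the test, $k$, and $B$. Choose $k$ with $\gamma/(\lambda k)\le\epsilon/2$, and then $B$ as required above. For every sufficiently large $K$, and $L$ large enough for that $K$, we get $C\le\epsilon K$. This proves (c), and with it Theorem~\ref{thm:main}.

\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:crib}}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Only the last inequality is new. We use nats and put $t=|\set T|$. For $h\colon\set S\to\set T$ and $f\colon\set T\to\set X$, let
\[
W_{h,f}(y)=\sum_sP_S(s)\,W\bigl(y\bigm|f(h(s)),s\bigr).
\]
By~\cite[Theorems~1 and~4]{LW}, $\Cm$ is the capacity of this channel with input $(h,f)$, and $\Cs$ is the largest of its capacities with $h$ fixed. So for each $h$ there is a PMF $P_h$ with $D(W_{h,f}\|P_h)\le\Cs$ for all $f$. Let $P_*$ be one of these PMFs. It suffices to bound $D(W_{h,f}\|P_*)$ for all $(h,f)$.

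Let $\bar W$ be the average of the output laws of the $t$ constant inputs $f(\tau)$, $\tau\in\set T$. Then $W_{h,f}\le t\bar W$. By convexity, $D(\bar W\|P_h)$ and $D(\bar W\|P_*)$ are at most $\Cs$. The squared distance $\|\sqrt P-\sqrt{P'}\|_2^2$ never exceeds $D(P\|P')$. The triangle inequality through $P_h$ and $\bar W$ thus gives
\[
\bigl\|\sqrt{W_{h,f}}-\sqrt{P_*}\bigr\|_2^2\le9\,\Cs .
\]

Let $\phi(x)=x\ln x-x+1$. At an output letter, put $x=W_{h,f}/P_*$ and $\bar x=\bar W/P_*\ge x/t$. If $x\le9t^2$, then $\ln x\le2(\sqrt x-1)$ gives
\[
\phi(x)\le(2\sqrt x+1)(\sqrt x-1)^2\le(6t+1)(\sqrt x-1)^2 .
\]
If $x>9t^2$, then $\bar x\ge3\sqrt x$, so
\[
\phi(\bar x)\ge\bar x(\ln\bar x-1)\ge\frac{x\ln x}{2t}\ge\frac{\phi(x)}{2t}.
\]
Averaging over $P_*$ yields $D(W_{h,f}\|P_*)\le\bigl(9(6t+1)+2t\bigr)\Cs\le61\,t\,\Cs$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:crib}}

Take the test with $\set W=\{g_1,\,g_2^{-1}g_1g_2\}$ and $\set G=\{\{g_1\}\}$. If $\omega$ is good then $g_2\omega$ is bad, so the test is deficient. The edges $(1,1,1)$, $(1,2,2)$, $(2,1,3)$, $(4,2,3)$ form a pattern, so all-zero supply addresses are legal.

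Designate the input component $\beta_1$, on which legality does not depend. Its length $b$ does not depend on $K$. By Proposition~\ref{prop:gap}(c), we can choose the parameters so that $C+b<K/(2\rho)$.

A helper that is told $nb$ bits about the message achieves at most $C+b$. Indeed, these bits split the messages into at most $2^{nb}$ classes. Those of size at least $2^{n(R-b)-1}$ hold at least half of the messages. On one of them the error probability is at most twice the original, and restricting the code to that class removes the helper's need for the message.

A helper that cribs $\beta_1$ achieves $K/2$. As in the direct part, it sends $(Z,h)$ at odd times and passwords at even times. At each even time, the encoder sets $\beta_1$ to the demand addresses of layer $0$ at the preceding even time, and sets all other supply addresses to zero. After cribbing $\beta_1$, the helper knows the corresponding key $\kappa_0$, as does the encoder. At the next even time they choose $V$ so that $D_{2k}$ contains this key, which is possible because its length is $m_1\le m_{2k}$. The decoder reads the key and unmasks the payload. \hfill$\square$

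\end{document}
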